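# Locality-Sensitive Hashing on Held-Out Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Locality-sensitive hashing (LSH) is analyzed for arbitrary queries, but it is usually tested on queries removed at random from the data set. We determine how much this protocol helps the standard algorithm, which uses independent tables and data-independent hash functions, and reads buckets in insertion order. We make no assumption on the data.

Consider $c$-approximate search at a given radius in Euclidean space. We show that ball carving serves a held-out query with probability $1-o(1)$ using $n^{\rho+o(1)}$ tables and comparisons, where
$$1/\rho=c^2+\max\{0,\,c-\sqrt2\}^2 .$$
We also show that, in high dimension, no isometry-invariant hash family gives this algorithm a smaller exponent. For $c>\sqrt2$ the exponent is below $1/c^2$, the optimum for arbitrary queries. As $c$ grows, its ratio to the data-dependent exponent $1/(2c^2-1)$ tends to 1. Finally, we find the exact held-out exponent of bit sampling in Hamming space. It is below $1/c$ precisely when $c>1/(1-\ln 2)$.

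## 1 Introduction

In the approximate near neighbor problem we store $n$ points. Given a query that has a stored point within distance $r$, we must find one within distance $cr$. The classical solution in high dimension is locality-sensitive hashing [15, 12]: build many hash tables in which close points tend to collide, and compare the query with the points in its buckets. The cost is about $n^\rho$, with $\rho=1/c$ in Hamming space [12] and $\rho=1/c^2$ in Euclidean space [2].

Both exponents are optimal for hash functions chosen independently of the data [19]. The known schemes with better exponents on all data sets inspect the data and adapt to it. They reach $1/(2c-1)$ and $1/(2c^2-1)$, respectively [4].

Gionis, Indyk and Motwani [12] proved their bound for every query. Lacking real queries, they tested the algorithm by splitting each data set at random into a database and a query set. This protocol is now customary, and it seems harmless. However, the hard query for LSH has a special position: it sits at the center of a sphere of far points. An adversary can give this position to one point, but it is not clear that a constant fraction of the points can have it at once. We therefore ask:

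*What is the exponent of the standard algorithm on the worst data set, when the query is held out at random?*

We answer this exactly. For Euclidean space the exponent is
$$\rho_E(c)=\frac1{c^2+\max\{0,\,c-\sqrt2\}^2}.$$
The ball carving functions of Andoni and Indyk [2] attain it on every data set, with failure probability $o(1)$. No isometry-invariant family improves it. The following table lists values of $1/\rho$.

| $c$ | $\sqrt2$ | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|
| Data-independent, arbitrary query [2, 19] | 2 | 4 | 9 | 25 | 100 |
| **Data-independent, held-out query** | **2** | **4.34** | **11.5** | **37.9** | **173.7** |
| Data-dependent [4, 5] | 3 | 7 | 17 | 49 | 199 |

Thus, for large $c$, held-out queries give an algorithm that never adapts to the data nearly all of the benefit of data-dependent hashing. For $c\le\sqrt2$ they give it none.

For the bit sampling functions of [12], the exact exponent $\rho_H(c)$ is given by
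$$\frac1{\rho_H(c)}=1+\max_{0<\theta\le1}\frac{2c(1-2^{-\theta})-1}{\theta}. \tag{1}$$
The right side equals $c$ for $c\le 1/(1-\ln2)\approx3.26$. It is larger afterwards, and is asymptotic to $c\ln4$.

The usual analysis bounds the *expected* number of far points in a bucket. That bound cannot be improved for held-out queries, as a regular simplex shows. We prove that, for large enough $c$, any excess in this expectation comes from buckets that the query is unlikely to meet, or in which it soon finds an answer. The reason is that the points for which a bucket is expensive must be far from one another, and it is unlikely that many such points stay together under a long hash function. The matching Euclidean lower bound combines forward and reverse hypercontractivity.

Section 2 defines the model. Section 3 describes the algorithm and proves the upper bounds, and Section 4 proves the lower bounds. Earlier work is discussed in Section 5, and open questions in Section 6.

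## 2 Preliminaries

Throughout, $c>1$ is fixed and $n$ is large. Asymptotic notation may depend on $c$ and on other fixed parameters, but not on the data, the radius or the dimension. Two points are *far* if their distance exceeds $cr$.

**Definition 1 (Held-out query)** *Let $X$ be a collection of $n$ labeled points, not necessarily distinct. Order $X$ uniformly at random. The last point is the query $q$. The others form the database, and are inserted in the chosen order.*

**Definition 2 (Failure)** *An algorithm fails if the database contains a point within distance $r$ of $q$, and the algorithm does not return a database point within distance $cr$ of $q$.*

Failure probabilities are taken over both the order and the hash functions. A bound valid for every $X$ also applies to a random split of a larger set, and to a database and query drawn independently from any one distribution. To see this, condition on the unordered collection consisting of the database and the query.

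We write $H$, $I$ and $\mathrm{KL}$ for entropy, mutual information and relative entropy, with natural logarithms. The entropy of a random point of $X$ means the entropy of its label.

## 3 The Algorithm

The algorithm is the one analyzed in [12], with chained buckets. Its parameters are a distribution $\mathcal G$ over hash functions, a number of tables $l$, and a budget.

> **Preprocessing.** Draw $g_1,\dots,g_l$ independently from $\mathcal G$. Append each database point $p$ to bucket $g_j(p)$ of table $j$, for every $j$.
>
> **Query.** For $j=1,\dots,l$, read bucket $g_j(q)$ of table $j$ in order. Return the first point within distance $cr$ of $q$. Each bucket lookup and each comparison costs one unit. Give up when the budget is spent.

### 3.1 Hash Functions

**Bit sampling.** On $\{0,1\}^d$, with $0<cr<d$, let $g(p)=(p_{i_1},\dots,p_{i_k})$. The coordinates are independent and uniform, and
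$$k=\left\lceil \frac{\rho_H\ln n}{-\ln(1-r/d)}\right\rceil .$$

**Ball carving [2].** On $\mathbb R^d$, scale so that $r=1$, and put
$$m=\lceil\ln^{2/3}n\rceil,\qquad D=m^2,\qquad t=8\rho_E\ln n,\qquad R^2=m/t .$$
Apply a $D\times d$ matrix $\Phi$ with independent $N(0,1/D)$ entries, and split the image into $m$ blocks of $m$ coordinates. For each block, draw a sequence of independent uniform shifts of the lattice $4R\,\mathbb Z^m$. Assign the block to the first shifted lattice point within distance $R$ of it. The hash value is the list of these $m$ *centers*. Each center is uniform in the ball of radius $R$ around its block. The expected evaluation time is $O(dD)+m^{O(m)}=dn^{o(1)}$.

**Theorem 1** *With bit sampling, $n^{\rho_H(c)}\log^{O(1)}n$ tables and a budget of $n^{\rho_H(c)}\log^{O(1)}n$ give failure probability $o(1)$ for a held-out query, for every $X$ in $\{0,1\}^d$.*

**Theorem 2** *With ball carving, $n^{\rho_E(c)+o(1)}$ tables and a budget of $n^{\rho_E(c)+o(1)}$ give failure probability $o(1)$ for a held-out query, for every $X$ in Euclidean space.*

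**Remark 1** Hamming distance is squared Euclidean distance. Hence Theorem 2 gives the exponent $\rho_E(\sqrt c)$ in Hamming space, and for integer points in $l_1$ through the unary embedding used in [12]. This is below $1/c$ for every $c>2$.

### 3.2 Analysis of Crowded Buckets

For a hash function $g$ and a point $q\in X$, let $N$ be the number of points of $X$ in the bucket of $q$. Let $N_c$ be the number of these within distance $cr$ of $q$. Both counts include $q$. Define
$$W=N/N_c,\qquad \alpha(w)=\Pr[W\ge w],$$
where $g\sim\mathcal G$ and $q$ is uniform in $X$. For constants $\rho,\theta\in(0,1]$ and a number $K\ge1$, consider two properties.

**P1** Any two points within distance $r$ collide with probability at least $n^{-\rho}/K$.

**P2** For all $1\le w\le n$, we have $w\,\alpha(w)\le K\max\{1,(w/n^\rho)^{1-\theta}\}$.

**Lemma 1** *Suppose that P1 and P2 hold. Let $l=\lceil Kn^\rho\ln n\rceil$, $L=(K^2\ln^3n)^{1/\theta}$ and $T=Ln^\rho$. With budget $T+1$, the algorithm fails with probability $O(1/\ln n)$.*

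**Proof:** By P1, a point within distance $r$ of $q$ is missed by all tables with probability at most $1/n$. It remains to bound the probability of running out of budget.

Fix $q$ and the hash functions. Let $C_j$ be one plus the number of far points that precede all non-far database points in the $j$th bucket of $q$. Each far point of the bucket does so with probability $1/N_c$, so $\mathbb E\,C_j=W_j$. The total cost is at most $1+\sum_jC_j$. By Markov's inequality,
$$\Pr\Big[\sum_jC_j>T\Big]\le\min\Big\{1,\sum_j\frac{W_j}T\Big\}\le\sum_j\frac{\min\{W_j,T\}}T .$$
Now average over $q$ and the hash functions. Since $W\le n$, P2 gives
$$\mathbb E\min\{W,T\}\le 1+\int_1^{\min\{T,n\}}\alpha(w)\,dw\le1+KL^{1-\theta}\ln n .$$
The probability is therefore $O(K^2L^{-\theta}\ln^2n)=O(1/\ln n)$. □

To prove P2, fix $w$ and write $\alpha=\alpha(w)$ and $\eta=1/(w\alpha)$. We will take $K\ge\ln n$, so we may assume that $\eta<1/\ln n$.

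*For the rest of Section 3, the pair $(g,q)$ is conditioned on $W\ge w$.* Let $\Gamma=(g,g(q))$ denote the bucket. Let $x$ be a uniform point of $X$ in this bucket, and let $q'$ be an independent copy of $q$ given $\Gamma$.

**Lemma 2** *We have $H(x\mid q,\Gamma)\ge\ln w$. Each of the pairs $(q,x)$ and $(q,q')$ is far with probability at least $1-\eta$.*

**Proof:** The entropy is $\mathbb E\ln N\ge\ln w$. The pair $(q,x)$ is not far with probability $\mathbb E[N_c/N]\le1/w\le\eta$.

Given $\Gamma$, the point $q$ is uniform in the set $A_\Gamma$ of points of the bucket that have $W\ge w$. Hence $(q,q')$ is not far with probability at most
$$\mathbb E\frac{N_c}{|A_\Gamma|}\le\frac1w\,\mathbb E\frac{N}{|A_\Gamma|}
=\frac1{w\alpha n}\;\mathbb E_{g\sim\mathcal G}\sum_{\Gamma:\,A_\Gamma\neq\emptyset}N\le\frac1{w\alpha}.$$
The sum is over the buckets of an unconditioned $g$, and their sizes add up to at most $n$. □

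The statement about $(q,q')$ has no analogue for a single adversarial query, and it is the source of the improvement.

For each hash family we will choose $\theta\in(0,1]$ and $\gamma>1$ with
$$1/\rho=1+(\gamma-1)/\theta, \tag{2}$$
and prove that
$$\ln\frac1\alpha+\theta\ln\frac nw\ \ge\ \gamma\rho\ln n-\ln K. \tag{3}$$
By (2), $\theta-\gamma\rho=-\rho(1-\theta)$. So (3) rearranges to $w\alpha\le K(w/n^\rho)^{1-\theta}$, which gives P2.

Both proofs of (3) reveal the hash value gradually and have two phases. In the first phase $x$ is still spread out, and we use the fact that $q$ is spread out too. In the second phase $x$ is concentrated, and we use the fact that it is far from $q$.

### 3.3 Analysis of Bit Sampling

Let $\theta$ attain the maximum in (1). Put $\lambda=2(1-2^{-\theta})$ and $\gamma=c\lambda$. Then (2) holds, and $1<\gamma\le c$.

**Fact 1** *There is $\lambda'\ge0$ such that, for all $f,a,b\in[0,1]$,*
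$$1-f^\theta\ge\lambda(1-f)+\lambda'\big[(1-f)-2f(1-f)\big], \tag{4}$$
$$1-ab^\theta-(1-a)(1-b)^\theta\ge\lambda\,\frac{2a(1-a)+\theta\cdot2b(1-b)}{1+\theta}. \tag{5}$$

**Proof:** The function
$$\psi(f)=\frac{1-f^\theta}{1-f}=\theta\int_0^1(1-s+sf)^{\theta-1}ds$$
is convex and nonincreasing, with $\psi(1/2)=\lambda$. Bounding it below by its tangent at $1/2$ gives (4), with $\lambda'=|\psi'(1/2)|/2$. Convexity also gives
$$1-a^{1+\theta}-(1-a)^{1+\theta}=a(1-a)\big[\psi(a)+\psi(1-a)\big]\ge2\lambda a(1-a).$$
Now (5) follows by applying Young's inequality $ab^\theta\le(a^{1+\theta}+\theta b^{1+\theta})/(1+\theta)$ to both products. □

**Proof of Theorem 1:** P1 holds because $(1-r/d)^k\ge(1-1/c)n^{-\rho}$. We prove (3).

Let $Y_j=(i_j,q_{i_j})$, so that $\Gamma=(Y_1,\dots,Y_k)$. The pair $(g,q)$ is uniform on a set of size $\alpha nd^k$. Hence $H(\Gamma\mid q)\ge\ln(\alpha d^k)$, that is,
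$$\ln\frac1\alpha\ge\sum_{j=1}^k\big[\ln d-H(Y_j\mid q,Y_{<j})\big]. \tag{6}$$

For a random point $y$, define the *spread* $S(y\mid C)$ as the expected distance between two copies of $y$ that are independent given $C$. It equals $\mathbb E\sum_i2m_i(1-m_i)$, where $m_i=\Pr[y_i=1\mid C]$. By concavity, further conditioning cannot increase it. Put $\Delta=(1-\eta)cr$. Lemma 2 gives
$$S(q\mid Y_{<j})\ge S(q\mid\Gamma)\ge\Delta,\qquad \mathbb E\,d_H(q,x)\ge\Delta .$$

Let $j_0$ be the first $j$ with $S(x\mid Y_{<j})<\Delta$, or $k+1$ if there is none. Set $C_j=Y_{<j}$ for $j<j_0$, and $C_j=(q,Y_{<j})$ for $j\ge j_0$. Since $C_{j+1}$ determines $(C_j,Y_j)$,
$$\sum_{j=1}^kI(x;Y_j\mid C_j)\le H(x)-H(x\mid q,\Gamma)\le\ln\frac nw. \tag{7}$$

Fix $j$. Let $b_i=\Pr[x_i=1\mid C_j]$. Put $f_i=b_i$ if $q_i=1$, and $f_i=1-b_i$ otherwise. Thus $f_i$ is a function of $(q,Y_{<j})$. We claim that
$$\mathbb E\sum_{i=1}^d(1-f_i^\theta)\ge\lambda\Delta. \tag{8}$$

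- If $j<j_0$, apply (5) with $a=\Pr[q_i=1\mid C_j]$ and $b=b_i$. The left side of (8) is at least $\lambda[S(q\mid C_j)+\theta S(x\mid C_j)]/(1+\theta)\ge\lambda\Delta$.
- If $j\ge j_0$, then $\mathbb E\sum_i(1-f_i)=\mathbb E\,d_H(q,x)\ge\Delta$, while $\mathbb E\sum_i2f_i(1-f_i)=S(x\mid C_j)<\Delta$. So (4) gives (8).

The point $x$ agrees with $q$ in coordinate $i_j$. Revealing $Y_j$ therefore confines $x$ to a set whose probability given $C_j$ was $f_{i_j}$. It follows that $I(x;Y_j\mid C_j)\ge\mathbb E\ln(1/f_{i_j})$. Let $\omega$ be the law of $i_j$ given $(q,Y_{<j})$. By Jensen's inequality and (8),
$$
\begin{aligned}
\ln d-H(Y_j\mid q,Y_{<j})+\theta I(x;Y_j\mid C_j)
&\ge-\mathbb E\ln\frac{f_{i_j}^\theta}{d\,\omega(i_j)}\\
&\ge-\ln\Big(\frac1d\,\mathbb E\sum_if_i^\theta\Big)\\
&\ge-\ln\Big(1-\frac{(1-\eta)\gamma r}{d}\Big).
\end{aligned}
$$
For large $n$ we have $(1-\eta)\gamma\ge1$. By Bernoulli's inequality, the last expression is then at least $-(1-\eta)\gamma\ln(1-r/d)$.

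Sum over $j$ and use (6) and (7). The left side of (3) is at least $(1-\eta)\gamma\rho\ln n\ge\gamma\rho\ln n-\gamma\rho$. So P1 and P2 hold with $K=O(\ln n)$, and Lemma 1 applies. □

### 3.4 Analysis of Ball Carving

Take $\theta=1$ if $c\le\sqrt2$, and $\theta=1/(\sqrt2c-1)$ otherwise. In this section put $\lambda=\theta/(1+\theta)$ and $\gamma=2c^2\lambda$. Then $1+(\gamma-1)/\theta$ equals $c^2$ in the first case, and $1+(\sqrt2c-1)^2=c^2+(c-\sqrt2)^2$ in the second. So (2) holds with $\rho=\rho_E$.

We reveal the hash value along a Brownian bridge, using Föllmer's entropy formula.

**Fact 2 ([11]; see also [16])** *Let $y\in\mathbb R^D$ have bounded density and bounded support. Let $\xi$ be an independent standard Brownian bridge on $[0,t]$. Put $Y_s=sy+\xi_s$ and $U_s=(Y_t-Y_s)/(t-s)$. For every $s_1\le t$, the relative entropy of the path $Y_{\le s_1}$ with respect to Wiener measure is finite and equals*
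$$\frac12\int_0^{s_1}\mathbb E\,\big\|\mathbb E[U_s\mid Y_{\le s}]\big\|^2ds .$$

**Proof of Theorem 2:** We establish P1 and P2 with $K=n^{o(1)}$.

*Near pairs.* Consider two points within distance 1. In each block, with probability at least $1/2$, their images are at a distance $u$ with $u^2\le1/m$. They then receive the same center with probability at least the relative volume of a cap at distance $u/2$ from the center of a ball of radius $R$. Inscribing a cone in the cap shows that this is at least $\frac1{4m}(1-u^2/4R^2)^{m/2}$. The blocks are independent and $t=o(m^2)$. Hence the collision probability is at least
$$(8m)^{-m}\big(1-t/4m^2\big)^{m^2/2}=n^{-\rho-o(1)},$$
which is P1.

*Fixing the projection.* Let $\epsilon=\sqrt{12\ln n/D}=o(1)$. We have $\Pr[\chi^2_D\le(1-\epsilon)D]\le e^{-D\epsilon^2/4}=n^{-3}$. So, except with probability $1/n$, the map $\Phi$ multiplies every squared distance in $X$ by at least $1-\epsilon$. The exceptional event adds at most 1 to $w\alpha(w)$.

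We therefore fix such a $\Phi$, and apply Section 3.2 to the remaining randomness. Identify the points with their images in $\mathbb R^D$. With $\Delta=(1-\eta)(1-\epsilon)c^2$, Lemma 2 gives
$$\mathbb E\|q-x\|^2\ge\Delta,\qquad \mathbb E\big\|q-\mathbb E[q\mid\Gamma]\big\|^2\ge\Delta/2. \tag{9}$$

*The cost of conditioning.* Let $y\in\mathbb R^D$ be the concatenated centers of the bucket. Both $\|y-q\|^2$ and $\|y-x\|^2$ are at most $mR^2=D/t$.

Before the conditioning on $W\ge w$, the vector $y$ given $q$ is uniform on a product of $m$ balls. By Stirling's formula, the logarithm of its volume is $\frac D2\ln(2\pi e/t)-O(m\ln m)$. The conditioning has relative entropy $\ln(1/\alpha)$. Writing $h$ for differential entropy, we get
$$\ln\frac1\alpha+o(\ln n)\ge\frac D2\ln\frac{2\pi e}t-h(y\mid q)=\mathcal K+\Big(\frac D2-\frac t2\,\mathbb E\|y-q\|^2\Big),$$
where $\mathcal K=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(y\mid q)\,\|\,N(q,I/t)\big)$.

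Put $F=\frac12\mathbb E\big(\|y-x\|^2-\|y-q\|^2\big)$. The term in large parentheses is at least $\max\{0,tF\}$. Since $0\le\lambda\le1$,
$$\ln\frac1\alpha+o(\ln n)\ge\mathcal K+\lambda tF. \tag{10}$$

*Revealing the center.* Form $Y_s$ and $U_s$ as in Fact 2, with $\xi$ independent of everything else. For a variable $V$ determined by the labels of $q$ and $x$, write $u^V_s=\mathbb E[U_s\mid V,Y_{\le s}]$. Given $V$, the vector $y$ has bounded density and support, so Fact 2 applies conditionally.

Mutual information is a difference of two such relative entropies. By orthogonality of conditional expectations,
$$I(x;Y_{\le s_1}\mid V)=\frac12\int_0^{s_1}\mathbb E\|u_s^{V,x}-u_s^V\|^2ds. \tag{11}$$
Next, $U_s=y-\xi_s/(t-s)$, so $\mathbb E[U_s\mid q,x]=\mathbb E[y\mid q,x]$. This gives
$$
\begin{aligned}
\mathcal K&=\frac12\int_0^t\mathbb E\|u_s^q\|^2ds-t\,\mathbb E\langle q,y\rangle+\frac t2\mathbb E\|q\|^2=\frac12\int_0^t\mathbb E\|u^q_s-q\|^2ds,\\
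F&=\frac12\,\mathbb E\big(\|U_s-x\|^2-\|U_s-q\|^2\big)\qquad\text{for every }s<t.
\end{aligned} \tag{12}
$$

*The two phases.* Let $s_0$ be the infimum of the times at which $\mathbb E\|x-\mathbb E[x\mid Y_{\le s}]\|^2<\Delta/2$, or $t$ if there are none. At time $s$, let $V$ be trivial if $s<s_0$, and let $V=q$ if $s>s_0$. Put $z=\mathbb E[x\mid V,Y_{\le s}]$, and define nonnegative functions of $s$ by
$$a^2=\mathbb E\|q-z\|^2,\quad b^2=\mathbb E\|x-z\|^2,\quad \delta^2=\mathbb E\|u_s^q-q\|^2,\quad \iota^2=\mathbb E\|u_s^{V,x}-u_s^V\|^2 .$$
By (11) and Lemma 2,
$$\frac12\int_0^t\iota^2ds=I(x;Y_{\le s_0})+I(x;Y_{\le t}\mid q,Y_{\le s_0})\le H(x)-H(x\mid q,\Gamma)\le\ln\frac nw. \tag{13}$$

For $s<s_0$ we have $b^2\ge\Delta/2$. We also have $a^2\ge\Delta/2$ by (9), because $z$ is a function of $\Gamma$ and $\xi$. For $s>s_0$ we have $b^2\le\Delta/2$ and $a^2+b^2=\mathbb E\|q-x\|^2\ge\Delta$. Since $\theta\le1$, in both phases
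$$a^2+\theta b^2\ge(1+\theta)\Delta/2. \tag{14}$$

*The rate.* Expanding the formula for $F$ in (12) around $z$ gives
$$F=\frac{a^2+b^2}2+\mathbb E\langle U_s-q,\,q-z\rangle-\mathbb E\langle U_s-z,\,x-z\rangle .$$
In the first inner product we may replace $U_s$ by $u_s^q$. In the second we may replace $U_s-z$ by $u_s^{V,x}-u_s^V$, because $x-z$ is determined by $(V,x,Y_{\le s})$ and has mean zero given $(V,Y_{\le s})$. By Cauchy–Schwarz,
$$F\ge\frac{a^2+b^2}2-a\delta-b\iota .$$
Minimizing over $\delta$ and $\iota$, and then using (14), we obtain
$$\frac{\delta^2}2+\frac{\theta\iota^2}2+\lambda F\ \ge\ \frac\lambda2\Big[(1-\lambda)a^2+\Big(1-\frac\lambda\theta\Big)b^2\Big]=\frac\lambda2\cdot\frac{a^2+\theta b^2}{1+\theta}\ \ge\ \frac{\lambda\Delta}4 .$$
Integrate over $s$. By (10), (12) and (13),
$$\ln\frac1\alpha+\theta\ln\frac nw\ge\frac{t\lambda\Delta}4-o(\ln n)=(\gamma\rho-o(1))\ln n .$$
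This is (3) with $K=n^{o(1)}$, and Lemma 1 completes the proof. □

## 4 Lower Bounds

We now show that both exponents are exact for the algorithm of Section 3.

**Definition 3** *A family on $\mathbb R^d$ is a jointly measurable random function with countable range. It is* invariant *if the law of the partition it induces on a finite list of points depends only on their pairwise distances.*

Ball carving is invariant, as are the Gaussian projection functions of [9] and all concatenations of independent invariant functions. A family may depend on $n$, $d$, $r$ and $c$, and it need not be efficiently computable.

**Theorem 3** *Let $0<\rho'<\rho_E(c)$. There is $\delta>0$ such that the following holds for all large $n$, all $d\ge\ln^2n$ and all $r>0$. For every invariant family on $\mathbb R^d$ and every $l$, there is an $X$ on which the algorithm with budget $n^{\rho'}$ fails for a held-out query with probability at least $\delta$.*

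**Theorem 4** *Let $0<\rho'<\rho_H(c)$. There is $\delta>0$ such that the following holds for all large $n$, with $r=\lceil\ln^2n\rceil$ and $d=r^2$. For every $k$ and $l$, there is an $X$ in $\{0,1\}^d$ on which bit sampling with budget $n^{\rho'}$ fails for a held-out query with probability at least $\delta$.*

### 4.1 The Hard Data Sets

Both proofs use a random $X$ with three kinds of points: $\lfloor n/3\rfloor$ *probes*, one *partner* for each probe, and *background* points. The background points are drawn independently from a distribution $\nu$, and independently of the other points. We require that, with probability $1-o(1)$, every probe is within distance $r$ of its partner and far from all other points.

Fix $\rho''\in(\rho',1)$, and put $T=n^{\rho'}$ and $\beta=n^{\rho''-1}$. For a probe $q$, let $A(q)=g^{-1}(g(q))$ and
$$p_0=\Pr_g[q\text{ collides with its partner}],\qquad \mu_0=\mathbb E_g\min\{1,\nu(A(q))/\beta\}.$$
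In our constructions these two numbers are the same for all possible positions of a probe and its partner.

**Lemma 3** *Let $c_0>0$ be a constant. If $p_0\le1/(2T)$ or $\mu_0\ge c_0p_0$, then for some $X$ the algorithm with budget $T$ fails with probability $\Omega(1)$.*

**Proof:** It suffices to bound the failure probability for the random $X$. The query is a probe with probability $1/3-o(1)$. Condition on this, and on the positions of the query and its partner. Outside an event of probability $o(1)$, the algorithm fails unless it reaches the partner.

Extend the tables to an infinite sequence, and let $J$ be the first table in which the partner collides with $q$. Reaching the partner requires $J\le T$. If $p_0\le1/(2T)$, this has probability at most $1/2$, and we are done.

Otherwise, mark table $j$ with probability $\min\{1,\nu(A_j(q))/\beta\}$. The first table that is marked or has a collision is marked with probability at least $\mu_0/(\mu_0+p_0)\ge2a$, where $a=c_0/(2+2c_0)$. Given the hash functions, a mark occurs among the first $J$ tables with probability at most
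$$\Sigma=\sum_{j\le J}\nu(A_j(q))/\beta .$$
Thus $2a\le a+\Pr[\Sigma>a]$, so $\Pr[\Sigma>a]\ge a$. Independently, with probability at least $1/2$, at least $n/10$ background points precede the partner in the insertion order.

Fix hash functions and an order with these two properties and with $J\le T$. Before the partner is reached, each of those background points is compared once for every $j\le J$ such that it lies in $A_j(q)$. These counts are independent and lie in $[0,T]$. Their sum has mean at least $a\beta n/10=\omega(T)$, and variance at most $T$ times its mean. By Chebyshev's inequality, it exceeds $T$ with probability $1-o(1)$. □

### 4.2 Invariant Families

Let $P_sf(q)=\mathbb Ef(q+\sqrt s\,Z)$, where $Z$ is standard Gaussian in $\mathbb R^d$. These operators form a semigroup of positive semidefinite contractions of $L^2(\mathbb R^d)$. We write $|A|$ for volume. We use the following known inequalities.

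**Fact 3** *Let $A$ be measurable, and let $s,v>0$.*

*(a) (Nelson [18]) If $e_2\ge1$ and $e_1=1+\frac s{s+v}(e_2-1)$, then $P_s[(P_v1_A)^{e_2}]\le(P_{s+v}1_A)^{e_2/e_1}$ pointwise.*

*(b) (Borell [7]) If $|A|>0$, then $P_v[\ln P_s1_A]\ge\frac{s+v}s\ln P_{s+v}1_A$ pointwise.*

*(c) If $0<|A|<\infty$ and $0\le s'\le s$, then $\langle1_A,P_{s'}1_A\rangle/|A|\le(\langle1_A,P_s1_A\rangle/|A|)^{s'/s}$.*

*(d) (Hansen [14]; Löwner–Heinz) Let $P,M$ be bounded positive semidefinite operators, $\Pi$ an orthogonal projection, and $s\ge1$. If $\Pi P\Pi\preceq M$, then $\Pi P^{1/s}\Pi\preceq(\Pi P\Pi)^{1/s}\preceq M^{1/s}$.*

Parts (a) and (b) are forward and reverse hypercontractivity for the Gaussian measure of variance $s+v$ centered at the point of evaluation. Part (c) is Jensen's inequality for the spectral measure, as in [19].

The next lemma says that a set which often contains both ends of a short step must often contain a large part of a nearby Gaussian cloud. Define
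$$\chi_0(\tau)=\begin{cases}2\tau-1,&1/2<\tau\le1,\\(2\sqrt\tau-1)^2,&\tau>1.\end{cases}$$
This function is continuous, and $1+\chi_0(c^2/2)=1/\rho_E(c)$.

**Lemma 4** *Let $\tau>1/2$ and $\chi>\chi_0(\tau)$. There is a constant $C$, independent of $d$, with the following property. Let $0<|A|<\infty$, $0<\beta<1$ and $u=P_\tau1_A$, and put*
$$p_A=\frac{\langle1_A,P_11_A\rangle}{|A|},\qquad\mu_A=\frac1{|A|}\int u\min\{1,u/\beta\}.$$
*Then $p_A\le C(\mu_A+\beta^{1/\chi})$.*

**Proof:** Let $E=\{u\ge\beta\}$. Then $\int_Eu\le\mu_A|A|$ and $\int_{E^c}u^2\le\beta\mu_A|A|$.

*Case $\tau\le1$.* Write $\langle1_A,P_11_A\rangle=\langle u,P_{1-\tau}1_A\rangle$, and split the integral over $E$ and $E^c$. By Fact 3(c), $\|P_{1-\tau}1_A\|_2^2\le|A|\,p_A^{2-2\tau}$. Cauchy–Schwarz on $E^c$ now gives
$$p_A\le\mu_A+\sqrt{\beta\mu_A}\;p_A^{1-\tau}.$$
So either $p_A\le2\mu_A$, or $p_A^{2\tau-1}\le2\beta$. Both imply the claim.

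*Case $\tau>1$.* Choose $\kappa\in[1/\tau,1/\sqrt\tau)$ with $(2-\kappa)^2\tau<\chi$, and put
$$s=\kappa\tau\ge1,\qquad v=(1-\kappa)\tau,\qquad\zeta=1-(2-\kappa)^2\tau/\chi>0 .$$
Split $A$ into $A_1=\{q\in A:P_v1_E(q)\ge\zeta\}$ and $A_0=A\setminus A_1$. Since $P_1$ is positive semidefinite,
$$\langle1_A,P_11_A\rangle\le2\langle1_{A_0},P_11_{A_0}\rangle+2\langle1_{A_1},P_11_{A_1}\rangle. \tag{15}$$

On $A_0$ we have $P_v[\ln u]\le(1-\zeta)\ln\beta$. Since $\tau+v=(2-\kappa)\tau$, Fact 3(b) gives $P_{\tau+v}1_A\le\beta^{(1-\zeta)/(2-\kappa)}$ on $A_0$. By Fact 3(c),
$$\langle1_{A_0},P_11_{A_0}\rangle\le|A_0|\,\beta^{(1-\zeta)/((2-\kappa)^2\tau)}=|A_0|\,\beta^{1/\chi}. \tag{16}$$

For $A_1$, note that $s\kappa<1$. Put $e_1=(1-\kappa)/(1-s\kappa)\ge1$ and $e_2=se_1$. Then $e_1=1+\kappa(e_2-1)$, so Fact 3(a) gives
$$P_s1_{A_1}\le\zeta^{-e_2}P_s[(P_v1_E)^{e_2}]\le\varphi^s,\qquad\text{where }\varphi=\zeta^{-e_1}P_\tau1_E .$$
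Let $f\in L^2$ be supported on $A_1$. The kernel of $P_s$ is symmetric and nonnegative, and $2f(x)f(y)\le f(x)^2+f(y)^2$. Hence
$$\langle f,P_sf\rangle\le\int f^2\,P_s1_{A_1}\le\int f^2\varphi^s .$$
Apply Fact 3(d), with $P=P_s$, with $\Pi$ the multiplication by $1_{A_1}$, and with $M$ the multiplication by $1_{A_1}\varphi^s$. Since $P_s^{1/s}=P_1$,
$$\langle1_{A_1},P_11_{A_1}\rangle\le\int_{A}\varphi=\zeta^{-e_1}\int_Eu\le\zeta^{-e_1}\mu_A|A|. \tag{17}$$
Substitute (16) and (17) into (15). □

**Proof of Theorem 3:** Choose $\tau>c^2/2$ and $\chi>\chi_0(\tau)$ so that $\rho''=1/(1+\chi)$ exceeds $\rho'$. Then $\beta^{1/\chi}=n^{-\rho''}=o(1/T)$. Choose $\epsilon>0$ with $(1-2\epsilon)\sqrt{2\tau}>c(1+\epsilon)$, and rescale so that $r=(1+\epsilon)\sqrt d$. Define
$$p(\|q-z\|)=\Pr[g(q)=g(z)],\qquad \mu(\|q-z\|)=\mathbb E\min\{1,P_\tau1_{A(q)}(z)/\beta\}.$$
Both depend only on the distance, by invariance. For $\mu$, this holds because the moments of $P_\tau1_{A(q)}(z)$ are probabilities that $q$ collides with several independent Gaussian points centered at $z$. Let $\bar p=\mathbb E\,p(\|Z\|)$ and $\bar\mu=\mathbb E\,\mu(\sqrt\tau\|Z\|)$.

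Intersect the cells of $g$ with a large cube $\Omega$. Apply Lemma 4 to each piece $A$ of positive volume, weight it by $|A|/|\Omega|$, sum, and average over $g$. As $\Omega$ grows, the average of $p_A$ tends to $\bar p$. The average of $\mu_A$ is at most $\bar\mu$, because $|A|\mu_A=\int_AP_\tau\min\{1,u/\beta\}$ and truncating a cell only decreases $u$. Therefore
$$\bar p\le C\bar\mu+o(1/T). \tag{18}$$

We have $\|Z\|\in(1\pm\epsilon)\sqrt d$ except with probability $e^{-\Omega(d)}=o(1/T)$. So there are $r_0\le r$ and $R_0\in(1\pm\epsilon)\sqrt{\tau d}$ with
$$p(r_0)\le2\bar p,\qquad\mu(R_0)\ge\bar\mu-o(1/T).$$
Draw the probes independently and uniformly from the sphere of radius $R_0$ about the origin. Place each partner at distance $r_0$ from its probe, in an independent uniform direction. Let $\nu=N(0,\tau I)$.

Since $d\ge\ln^2n$, with probability $1-o(1)$ all points have norm at least $(1-\epsilon-o(1))\sqrt{\tau d}$, and every pair other than a probe and its own partner has cosine $o(1)$. All such pairs are then far, as Section 4.1 requires.

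Here $p_0=p(r_0)$ and $\mu_0=\mu(R_0)$, so (18) gives $p_0\le2C\mu_0+o(1/T)$. If $p_0>1/(2T)$, it follows that $\mu_0\ge p_0/(4C)$. Lemma 3 applies in either case. □

### 4.3 Bit Sampling

Write $\gamma(\theta)=2c(1-2^{-\theta})$ and $Q(\theta)=\gamma(\theta)-\theta\gamma'(\theta)$. The function $Q$ is strictly increasing, with $Q(0)=0$ and $Q(1)=c(1-\ln2)$. The derivative of $(\gamma-1)/\theta$ is $(1-Q)/\theta^2$.

Hence the maximizer $\theta^*$ in (1) is 1 when $c\le1/(1-\ln2)$, and then $\rho_H=1/c$. For larger $c$ it is the solution of $Q(\theta^*)=1$, and then $\rho_H<1/c$. In both cases
$$Q(\theta^*)\le1,\qquad Q(\theta^*)+\gamma'(\theta^*)=1/\rho_H(c). \tag{19}$$

**Proof of Theorem 4:** Choose $\bar c>c$ and $\rho''$ with $\rho'<\rho''<\rho_H(\bar c)$. Define $\gamma$ and $Q$ using $\bar c$. By (19), a value of $\theta$ slightly below $\theta^*$ satisfies $Q<1$ and $Q+\gamma'<1/\rho''$.

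Let $d_0=\lceil2\bar cr\rceil$. Draw the probes and the background points independently and uniformly from the vectors supported on the first $d_0$ coordinates. Obtain each partner from its probe by flipping the last $r$ coordinates. By the Chernoff bound, the distance requirement of Section 4.1 holds.

Put $t=kr/d$, so that $p_0\le e^{-t}$. We may assume $p_0>1/(2T)$, and then $t\le\rho''\ln n$. Let $M\sim\mathrm{Bin}(k,d_0/d)$ count the samples that fall among the first $d_0$ coordinates. It has mean $(2\bar c+o(1))t$, and $\nu(A(q))\ge2^{-M}$.

If $t\le\epsilon\ln n$ for a small enough constant $\epsilon$, Markov's inequality gives $2^{-M}\ge\beta$ with probability at least $1/2$. Then $\mu_0\ge1/2\ge p_0/2$.

Otherwise $t=\Theta(\ln n)$. Let $i=\lfloor2\bar c\,2^{-\theta}t\rfloor$, so that $2^{-i}\ge e^{-\gamma't}$. Since $d_0/d\to0$, Stirling's formula gives $\Pr[M=i]=e^{-Qt+o(t)}$. Therefore, for large $n$,
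$$\mu_0\ge e^{-Qt+o(t)}\min\{1,\,e^{-\gamma't}n^{1-\rho''}\}\ge\min\{e^{-t},\,e^{-t/\rho''}n^{1-\rho''}\}=e^{-t}\ge p_0 .$$
Lemma 3 completes the proof. □

## 5 Previous Work

The hashing framework and bit sampling are due to Indyk and Motwani [15] and to Gionis, Indyk and Motwani [12]. Ball carving was brought to LSH by Andoni and Indyk [2], and our estimate for near pairs is theirs. Lower bounds in terms of pairwise collision probabilities were proved by Motwani, Naor and Panigrahy [17]. O'Donnell, Wu and Zhou [19] made them tight, except for probabilities exponentially small in the dimension. Theorems 1 and 2 are consistent with these bounds, because P2 is not a statement about pairs.

Data-dependent hashing passed the exponent $1/c^2$ in [3] and reached $1/(2c^2-1)$ in [4]. Hypercontractivity on random instances shows that this is optimal in a suitable model of hashing [5]. Those schemes serve arbitrary queries, and their exponent is smaller than ours. For the standard algorithm on held-out queries, this literature leaves open the range between $1/(2c^2-1)$ and $1/c^2$. Theorems 2 and 3 close that range for invariant families.

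The closest earlier result is that of Andoni, Razenshteyn and Shekel Nosatzki [6]. They build tries by bit sampling, and store at each node a few points close to the mean of that node. This gives an exponent of about $1/(c\ln4)$ for large $c$, for arbitrary queries. The idea that a spread-out bucket shrinks faster than pairwise probabilities suggest comes from that line of work, and it underlies our first phase. There the stored points take care of buckets that are not spread out. Here Lemma 2 supplies the spread with no change to the data structure.

Other analyses assume a random model for the data [10], or give bounds in terms of the expected collision counts of the given instance [1, 8]. Entropy was used in the analysis of hashing-based search by Panigrahy [20] and by Dubiner [10]. Our parameter $\theta$ plays the role of the fractional moment in Gallager's coding bound [13]. We know of no earlier determination of the held-out exponent over all data sets.

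## 6 Conclusions

Holding the query out at random changes the worst-case exponent of the standard LSH algorithm, with no assumption on the data. The change begins at $c=\sqrt2$ for invariant Euclidean families, and at $c=1/(1-\ln2)$ for bit sampling. Below these thresholds the protocol alone does not lower the exponent, so our results do not explain the speed observed in [12] at small errors.

The protocol also separates two families that tie on arbitrary queries. Since $\theta/(1+\theta)>1-2^{-\theta}$ for $0<\theta<1$, Remark 1 and Theorem 4 show that ball carving has a strictly smaller held-out exponent than bit sampling on Hamming data, for every $c>2$.

Our lower bounds concern an algorithm that reads each bucket until it finds an answer. They do not cover tries, multi-probe schemes, or the truncated buckets used in the implementation of [12]. We have also not determined the best held-out exponent over all hash families on the Hamming cube, or whether invariance can be dropped from Theorem 3.

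## References

[1] T. D. Ahle, M. Aumüller, and R. Pagh. Parameter-free locality sensitive hashing for spherical range reporting. In *Proceedings of SODA*, 2017.

[2] A. Andoni and P. Indyk. Near-optimal hashing algorithms for approximate nearest neighbor in high dimensions. In *Proceedings of FOCS*, 2006.

[3] A. Andoni, P. Indyk, H. L. Nguyen, and I. Razenshteyn. Beyond locality-sensitive hashing. In *Proceedings of SODA*, 2014.

[4] A. Andoni and I. Razenshteyn. Optimal data-dependent hashing for approximate near neighbors. In *Proceedings of STOC*, 2015.

[5] A. Andoni and I. Razenshteyn. Tight lower bounds for data-dependent locality-sensitive hashing. In *Proceedings of SoCG*, 2016.

[6] A. Andoni, I. Razenshteyn, and N. Shekel Nosatzki. LSH Forest: practical algorithms made theoretical. In *Proceedings of SODA*, 2017.

[7] C. Borell. Positivity improving operators and hypercontractivity. *Mathematische Zeitschrift*, 180 (1982).

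[8] T. Christiani, R. Pagh, and M. Thorup. Confirmation sampling for exact nearest neighbor search. arXiv:1812.02603.

[9] M. Datar, N. Immorlica, P. Indyk, and V. Mirrokni. Locality-sensitive hashing scheme based on p-stable distributions. In *Proceedings of SoCG*, 2004.

[10] M. Dubiner. Bucketing coding and information theory for the statistical high-dimensional nearest-neighbor problem. *IEEE Transactions on Information Theory*, 56 (2010).

[11] H. Föllmer. An entropy approach to the time reversal of diffusion processes. In *Stochastic Differential Systems*, Springer, 1985.

[12] A. Gionis, P. Indyk, and R. Motwani. Similarity search in high dimensions via hashing. In *Proceedings of VLDB*, 1999.

[13] R. G. Gallager. A simple derivation of the coding theorem and some applications. *IEEE Transactions on Information Theory*, 11 (1965).

[14] F. Hansen. An operator inequality. *Mathematische Annalen*, 246 (1980).

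[15] P. Indyk and R. Motwani. Approximate nearest neighbors: towards removing the curse of dimensionality. In *Proceedings of STOC*, 1998.

[16] J. Lehec. Representation formula for the entropy and functional inequalities. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 49 (2013).

[17] R. Motwani, A. Naor, and R. Panigrahy. Lower bounds on locality sensitive hashing. *SIAM Journal on Discrete Mathematics*, 21 (2007).

[18] E. Nelson. The free Markoff field. *Journal of Functional Analysis*, 12 (1973).

[19] R. O'Donnell, Y. Wu, and Y. Zhou. Optimal lower bounds for locality-sensitive hashing (except when q is tiny). *ACM Transactions on Computation Theory*, 6 (2014).

[20] R. Panigrahy. Entropy based nearest neighbor search in high dimensions. In *Proceedings of SODA*, 2006.
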